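# Expanding Social Visibility in OSNs With an Inexact Oracle: A Simpler Proof of the AdaExp Guarantee

Claude

*Autonomous unpublished manuscript*

***Abstract*—A user of an online social network (OSN) can raise her social visibility by acquiring $m$ new followers. The AdaExp algorithm of Zheng, Xie and Lui selects them one at a time through a randomized query oracle. If every call falls short of the best marginal gain by at most $\epsilon$ in expectation, then the expected visibility improvement is at least $(1-1/e)$ times the optimum, minus $m\epsilon$. This paper gives a simpler, self-contained proof of that theorem. We add up the gains that were *on offer* in each round, instead of the gains that were obtained. For every sequence of $m$ selections, good or bad, this sum is at least $(1-1/e)$ times the optimum. The proof of this fact involves no oracle, error term or probability, and the theorem follows from it by one application of linearity of expectation.**

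***Index Terms*—Approximation algorithms, greedy algorithm, query oracle, social network, social visibility.**

## I. Introduction

In an online social network (OSN), a post reaches the followers of its author, then their followers, and so on until it goes stale. A user who wants a larger audience, called the *requester*, may therefore pay for a few new followers. Zheng, Xie and Lui [1] study how to choose them when users do not disclose their own audiences. Their algorithm, AdaExp, asks a query oracle for a nearly best follower in each of $m$ rounds. Their main theorem [1, Theorem 2] bounds the effect of the oracle's errors on the final solution.

The classical analysis of greedy selection [2] shows that the gap to the optimum shrinks by a factor $1-1/m$ in every round. With an inexact oracle this is no longer true, as the following example shows.

*Example 1:* Suppose a user is visible up to two hops away, and the requester has no followers and a quota of $m=2$. Four users $a,b,c,d$ are available. Their followers are $\{1,2,3,4\}$, $\{5,6,7,8\}$, $\{3,4,5,6,9\}$ and $\{1\}$, respectively, and there are no other edges. The optimal choice $\{a,b\}$ improves the visibility by $10$. Suppose the oracle returns $d$ and then $c$, with gains $2$ and $6$. The gap to the optimum takes the values $10,8,2$, so the first round fails to halve it.

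The usual remedy is to put an error term into the recursion for the gap and to follow that term through the later rounds [3]–[5]. We keep a different account.

*Example 2:* In the run of Example 1, the best gain on offer is $6$ in both rounds. Subtracting these offers from the optimum gives $10,4,-2$. Now each value is at most half of the previous one, despite the poor first choice.

Example 2 raises two questions: *(1) Does this contraction hold for every sequence of selections? (2) Is it enough to prove the guarantee of AdaExp?* Both answers are positive. Our contributions are:

- We prove directly from the network model that, along any sequence of $m$ distinct candidates, the best gains on offer sum to at least $(1-1/e)$ times the optimum (Lemma 1).
- We deduce the main theorem of [1] in one line, with the same oracle assumption and the same bound (Theorem 1). No result of [1] or of any other paper is used.

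The guarantee itself is known, and the earlier proofs are already short. What we offer is a proof with fewer steps, and Section III-C identifies the steps that are removed.

Section II fixes the model. Section III presents the algorithm and the results. Section IV discusses related work and Section V concludes. The Appendix contains the complete proofs.

## II. Model & Problem Formulation

We recall the model of [1] in the form needed here.

### A. The Social Visibility Model

An OSN is a directed graph $\mathcal G$ on a finite set $\mathcal U$ of users. An edge $v\to u$ means that $v$ follows $u$, and $\mathcal N(u)$ is the set of users who follow $u$. An edge of weight $w$ has length $D(w)\ge 0$ for a given function $D$. A *path* has no repeated vertices, and its length is the sum of the lengths of its edges.

Fix a requester $r$, a threshold $\tau>0$, a default weight $\bar w$ and a set $\mathcal U'\subseteq\mathcal U$ of available users. The set of *candidates* is
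$$\mathcal P\triangleq\mathcal U'\setminus(\{r\}\cup\mathcal N(r)).$$
For $\mathcal S\subseteq\mathcal P$, let $\mathcal G+\mathcal S$ be the graph obtained by adding an edge $x\to r$ of weight $\bar w$ for each $x\in\mathcal S$.

*Definition 1 (visible set, visibility improvement):* The visible set $\mathcal V(\mathcal S)$ consists of the users $u\neq r$ who have a path to $r$ of length at most $\tau$ in $\mathcal G+\mathcal S$. The visibility improvement is
$$\Delta(\mathcal S)\triangleq|\mathcal V(\mathcal S)|-|\mathcal V(\emptyset)|.$$

*Remark:* This is the function $\Delta_{\boldsymbol\theta}$ of [1], with $\boldsymbol\theta=[r,\bar w,\tau]$. Counting $r$ in her own visible set would not change it.

### B. The Visibility Maximization Problem

*Problem 1 (visibility maximization):* Given an integer quota $m\ge1$, maximize $\Delta(\mathcal M)$ over all $\mathcal M\subseteq\mathcal P$ with $|\mathcal M|\le m$.

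Let $\mathcal M^*$ denote an optimal solution.

*Remark:* (1) Allowing $r\in\mathcal M$ would not change the optimum, because a loop lies on no path. (2) In [1], queries must also preserve anonymity. This restricts how the oracle is built, and it plays no role in the guarantee below.

## III. Algorithmic Framework

### A. The AdaExp Algorithm

*Definition 2 (marginal gain, offer):* For $\mathcal S\subsetneq\mathcal P$ and $x\in\mathcal P\setminus\mathcal S$, the marginal gain of $x$ and the offer at $\mathcal S$ are
$$\delta(x,\mathcal S)\triangleq\Delta(\mathcal S\cup\{x\})-\Delta(\mathcal S),\qquad \delta^*(\mathcal S)\triangleq\max_{x\in\mathcal P\setminus\mathcal S}\delta(x,\mathcal S).$$

Adding an edge destroys no path, so
$$\delta(x,\mathcal S)=|\mathcal V(\mathcal S\cup\{x\})\setminus\mathcal V(\mathcal S)|\ge0. \tag{1}$$

*Definition 3 (query oracle):* Given the current set $\mathcal S$, the oracle $\texttt{QueryOracle}(\epsilon,\mathcal S)$ returns a random $\hat v\in\mathcal P\setminus\mathcal S$ with
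$$\mathbb E[\delta^*(\mathcal S)-\delta(\hat v,\mathcal S)]\le\epsilon .$$

**Algorithm 1: AdaExp [1].**

1. Set $\mathcal S_0\leftarrow\emptyset$.
2. For $t=0,\dots,m-1$, set $v_t\leftarrow\texttt{QueryOracle}(\epsilon,\mathcal S_t)$ and $\mathcal S_{t+1}\leftarrow\mathcal S_t\cup\{v_t\}$.
3. Return $\mathcal M_{\rm AdaExp}\leftarrow\mathcal S_m$.

As is implicit in [1], we assume $|\mathcal P|\ge m$, so that all $m$ rounds can be carried out. With fewer candidates, selecting all of them is optimal by (1).

### B. Theoretical Guarantee

The following lemma concerns the network alone. It assumes nothing about how the candidates are selected.

*Lemma 1 (sum of offers):* Let $v_0,\dots,v_{m-1}$ be any distinct candidates, and let $\mathcal S_t=\{v_i: i<t\}$. Then
$$\sum_{t=0}^{m-1}\delta^*(\mathcal S_t)\ \ge\ (1-1/e)\,\Delta(\mathcal M^*).$$

*Remark:* A poor selection does not harm this bound, because the audience it fails to reach is still on offer in later rounds. Since AdaExp collects each offer up to an expected loss of $\epsilon$, we obtain the main theorem of [1].

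*Theorem 1 ([1, Theorem 2]):* Suppose $|\mathcal P|\ge m\ge 1$ and every oracle call satisfies Definition 3. Then the output of Algorithm 1 satisfies
$$\mathbb E[\Delta(\mathcal M_{\rm AdaExp})]\ \ge\ (1-1/e)\,\Delta(\mathcal M^*)-m\epsilon .$$

*Remark:* (1) The proof uses only that the expected errors of the $m$ calls sum to at most $m\epsilon$. The errors may be dependent and of unequal size. (2) The theorem treats the oracle as given. The NP-hardness result and the sketch-based oracle of [1] are separate matters, which we neither use nor reprove.

### C. Comparison With Earlier Proofs

The route described in [1] derives closed forms for $\Delta$ and $\delta$, and establishes that $\Delta$ is monotone and submodular. (The proofs of [1] are in a supplementary file that we have not consulted, so we follow its main text.)

The shortest published treatment of the errors that we know is that of Streeter and Golovin [3]. It is written out for a cardinality constraint in [4, Appendix]. With the gap $g_t=\Delta(\mathcal M^*)-\Delta(\mathcal S_t)$ and the error $e_t=\delta^*(\mathcal S_t)-\delta(v_t,\mathcal S_t)$, it derives
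$$g_{t+1}\le(1-1/m)\,g_t+e_t. \tag{2}$$
It then unrolls (2) into a weighted sum of errors and bounds each weight by $1$. Table I compares this route with ours.

**TABLE I. Steps in the Proof of Theorem 1**

| Step | Route of [1] with [3], [4] | This paper |
|---|---|---|
| Structure of $\Delta$ | closed forms, monotonicity, submodularity | inspect the last edge of a path |
| Recursion | (2), with an error term | $R_{t+1}\le(1-1/m)R_t$ |
| Solving it | unroll, then bound the weights | take the $m$-th power |
| Where errors appear | in every step | in the final line only |

One can also take expectations in (2) and recenter the gap at $m\epsilon$. This variant is short as well, and it gives the sharper bound $(1-(1-1/m)^m)(\Delta(\mathcal M^*)-m\epsilon)$. However, it still begins with (2) and invokes the oracle's guarantee at every step of the recursion. Our proof never forms (2), and its recursion holds for each individual run.

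## IV. Related Work

**Application perspective.** The model, the algorithm and Theorem 1 are due to Zheng, Xie and Lui [1]. In a paper on pricing [6], the same authors analyze exact greedy selection through a closed form and submodularity. Crescenzi *et al.* [7] earlier studied greedy edge addition at one node for closeness centrality. The observation that a path to the target uses at most one added edge is standard for such problems, and it also underlies the closed form in [1, Lemma 1].

**Methodology perspective.** The averaging inequality (3) below and the contraction by $1-1/m$ are due to Nemhauser, Wolsey and Fisher [2]. For coverage problems, obtaining that inequality by counting uncovered elements is also standard; see Hochbaum and Pathria [8].

The closest work is the additive-error analysis of [3], [4], which also appears in expectation in [5]. It gives
$$\Delta(\mathcal S_m)\ge(1-1/e)\Delta(\mathcal M^*)-\sum_t e_t,$$
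and this is equivalent to Lemma 1. The content of the lemma is therefore known. Our change is to prove it by running the recursion on the sum of offers, so that the errors need not be introduced. We have not seen the proof arranged in this way elsewhere. A bound with the optimum shifted by $m\epsilon$, as in Section III-C, appears in Krause, Singh and Guestrin [9] for a different source of error.

## V. Conclusion

This paper proves the AdaExp guarantee at full strength from the definitions. The gains on offer along any run sum to at least a $(1-1/e)$ fraction of the optimum. An oracle with expected error at most $\epsilon$ per call loses at most $m\epsilon$ of that sum in expectation.

## Appendix: Technical Proofs

**Proof of Lemma 1.** Fix $t<m$. Take $u\in\mathcal V(\mathcal M^*)\setminus\mathcal V(\mathcal S_t)$ and a path from $u$ to $r$ of length at most $\tau$ in $\mathcal G+\mathcal M^*$. Every added edge ends at $r$, so only the last edge of this path can be an added one. The path does not lie in $\mathcal G+\mathcal S_t$, so its last edge is $x\to r$ for some $x\in\mathcal M^*\setminus\mathcal S_t$. Thus $u\in\mathcal V(\mathcal S_t\cup\{x\})\setminus\mathcal V(\mathcal S_t)$.

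There are at most $m$ such $x$, and by (1) each accounts for at most $\delta^*(\mathcal S_t)$ users. Hence
$$\Delta(\mathcal M^*)-\Delta(\mathcal S_t)\le|\mathcal V(\mathcal M^*)\setminus\mathcal V(\mathcal S_t)|\le m\,\delta^*(\mathcal S_t). \tag{3}$$

For $0\le t\le m$, put
$$R_t\triangleq\Delta(\mathcal M^*)-\sum_{i<t}\delta^*(\mathcal S_i).$$
No gain exceeds its offer, so $\Delta(\mathcal S_t)=\sum_{i<t}\delta(v_i,\mathcal S_i)\le\sum_{i<t}\delta^*(\mathcal S_i)$. For $t<m$, (3) therefore gives $R_t\le m\,\delta^*(\mathcal S_t)$, and so
$$R_{t+1}=R_t-\delta^*(\mathcal S_t)\le(1-1/m)\,R_t .$$
Since $1-1/m\ge0$ and $R_0=\Delta(\mathcal M^*)\ge0$, we get $R_m\le(1-1/m)^mR_0\le\Delta(\mathcal M^*)/e$. This is the claim. $\blacksquare$

**Proof of Theorem 1.** Apply Definition 3 conditionally on each $\mathcal S_t$, and apply Lemma 1 to every run:
$$\mathbb E[\Delta(\mathcal S_m)]=\sum_{t=0}^{m-1}\mathbb E[\delta(v_t,\mathcal S_t)]\ \ge\ \mathbb E\Big[\sum_{t=0}^{m-1}\delta^*(\mathcal S_t)\Big]-m\epsilon\ \ge\ (1-1/e)\,\Delta(\mathcal M^*)-m\epsilon.\qquad\blacksquare$$
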